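\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\xt}{\widetilde{x}}
\newcommand{\lt}{\widetilde{\lambda}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\err}{err}

\title{Targets that guarantee linear convergence of harmonic Ritz vectors and harmonic Ritz values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(\lambda,x)$ be a simple eigenpair of a complex matrix $A$, let $A_2$ be the compression of $A$ to $x^\perp$, and let $\eps$ be the sine of the angle between $x$ and a search subspace $\K$. Wu (arXiv:1603.01785) bounded the error of a harmonic Ritz vector with target $\tau$ by $\eps$ times two factors. One is the condition number of $A-\tau I$, which blows up as $\tau\to\lambda$. The other involves a separation that depends on $\K$ and has to be assumed. For each fixed $\tau$ that is not an eigenvalue, we determine the best constant that can replace these factors uniformly in $\K$ as $\eps\to0$. It stays bounded as $\tau\to\lambda$, and it is finite if and only if $1/(\tau-\lambda)$ lies outside the numerical range of $(A_2-\lambda I)^{-1}$. In that case a harmonic Ritz vector and its value have errors $O(\eps)$ on all subspaces, with no separation assumption. This covers all targets with $0<|\tau-\lambda|<\sep(\lambda,A_2)$, and all nonreal targets if $A$ is Hermitian. When the constant is infinite, there are subspaces on which every harmonic Ritz vector has error at least of order $\sqrt\eps$. Even so, for each $m$-dimensional subspace we prove an $O(\eps)$ bound for the targets of a bounded region that avoid $m$ discs, provided $\eps$ is small in terms of their radius.
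\end{abstract}

\section{Introduction}

Projection methods approximate an eigenpair $(\lambda,x)$ of a large matrix $A\in\mathbb{C}^{n\times n}$ from a subspace $\K$ of small dimension $m$. The Rayleigh--Ritz method chooses $\widehat x\in\K$ and $\widehat\lambda$ so that $A\widehat x-\widehat\lambda\widehat x\perp\K$. For eigenvalues near a target $\tau$ inside the spectrum, the usual choice is the harmonic Rayleigh--Ritz method \cite{Mor,PPV}. A \emph{harmonic Ritz pair} $(\lt,\xt)$, with $\lt\in\mathbb{C}$, is defined by
\begin{equation}\label{harm}
0\ne\xt\in\K,\qquad A\xt-\lt\xt\perp(A-\tau I)\K .
\end{equation}

The basic question is whether some harmonic Ritz pair tends to $(\lambda,x)$ as $\eps=\sin\angle(x,\K)\to0$, and how fast. Chen and Jia \cite{CJ} and Jia \cite{Jia} gave answers under the assumption that the compression of $A-\tau I$ to $\K$ is uniformly nonsingular. Vecharynski \cite{Vec} removed this assumption for Hermitian matrices, and Wu \cite{Wu} removed it for general matrices. Two hypotheses remain in Wu's theorem. The target must be far enough from the spectrum that $\kappa(A-\tau I)\eps\ll1$, and $\lambda$ must stay separated from the unwanted part of the projected problem. The second hypothesis concerns $\K$, so it cannot be read off from $A$ and $\tau$. Without it, Wu obtains convergence of the harmonic Ritz value at the rate $\eps^{1/m}$.

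In this paper we determine the targets for which a linear error bound holds on all subspaces. Let $A_2$ be the compression of $A$ to $x^\perp$. For $\tau$ outside the spectrum of $A$, put
\begin{equation}\label{cdef}
L=(A_2-\lambda I)^*(A_2-\tau I),\qquad
c(\tau)=\min_{k\neq0}\frac{|k^*Lk|}{\|k\|\,\|Lk\|}.
\end{equation}
Our main result, Theorem~\ref{main}, shows that for such a fixed target
\begin{equation}\label{exact}
\lim_{\eps_0\to0}\ \sup_{\K:\ 0<\eps\le\eps_0}\ \min_{\xt}\
\frac{\tan\angle(x,\xt)}{\tan\angle(x,\K)}=\frac1{c(\tau)}\in[1,\infty],
\end{equation}
where $\xt$ runs over the harmonic Ritz vectors and $\K$ has any dimension. When $c(\tau)>0$, the corresponding harmonic Ritz value has error $O(\eps)$, and $O(\eps^2)$ if $A$ is normal.

This rests on an explicit estimate, Theorem~\ref{local}, which also allows $\tau$ to move towards $\lambda$. For normal matrices, a distance $|\lambda-\tau|$ of order $\eps^2$ is enough for an error $O(\eps)$. Section~\ref{rest} treats the targets with $c(\tau)=0$. It shows, for example, that among any $m$ fixed distinct targets other than $\lambda$, at least one gives errors $O(\eps)$ on each $m$-dimensional subspace with $\eps$ small enough.

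Throughout, $\lambda$ is simple, $\|x\|=1$, $\tau\ne\lambda$, $2\le m<n$ and $0<\eps<1$. We do not require $\lambda$ to be the eigenvalue closest to $\tau$. Norms are Euclidean, angles are acute, and $^*$ is the conjugate transpose. We write $\Lambda(\cdot)$ for the spectrum, $W(\cdot)$ for the numerical range, $\kappa(\cdot)$ for the condition number, and $\sep(\lambda,G)=\sigma_{\min}(G-\lambda I)$. The orthogonal projector onto $\K$ is $P_\K$, and a minimum over the empty set is $\infty$.

\section{Some related work}

The model for the known bounds is Stewart's extension of Saad's theorem to general matrices.

\begin{theorem}[Stewart \cite{Ste}]\label{stewart}
Let $\widehat x$ be a Ritz vector from $\K$, let $U$ be an orthonormal basis of $\K\cap\widehat x^\perp$, and put $G=U^*AU$ and $\gamma=\|P_\K A(I-P_\K)\|$. If $\sep(\lambda,G)>0$, then
\[
\sin\angle(x,\widehat x)\le\eps\sqrt{1+\gamma^2/\sep(\lambda,G)^2}.
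\]
\end{theorem}

Condition \eqref{harm} is the Rayleigh--Ritz condition for $(A-\tau I)^{-1}$ on $(A-\tau I)\K$. Applying Theorem~\ref{stewart} there gives the following result, whose Hermitian case is in \cite{Vec}.

\begin{theorem}[Wu {\cite[Theorem 3.2]{Wu}}]\label{wu}
Let $S=A-\tau I$ be nonsingular, let $P$ be the orthogonal projector onto $S\K$, and let $\xt$ be a harmonic Ritz vector. Let $\widehat U$ be an orthonormal basis of $S\K\cap(S\xt)^\perp$, and put $\widehat G=\widehat U^*S^{-1}\widehat U$. If $\sep(1/(\lambda-\tau),\widehat G)>0$, then
\begin{equation}\label{wubound}
\sin\angle(x,\xt)\le\kappa(S)\sqrt{1+g^2}\;\eps,\qquad
g=\frac{\|PS^{-1}(I-P)\|}{\sep(1/(\lambda-\tau),\widehat G)}.
\end{equation}
\end{theorem}

The right-hand side of \eqref{wubound} is at least $\|S\|\eps/|\lambda-\tau|$, and the theorem gives no control of $g$. For harmonic Ritz values, \cite[Section 4]{Wu} uses Elsner's theorem, which is the source of the exponent $1/m$. Jia \cite{Jia} has better bounds for the value, but they assume that the vector converges.

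More is known for real symmetric matrices. Sleijpen, van den Eshof and Smit \cite{SES} gave optimal bounds for extremal Ritz pairs in terms of the spectrum and the angle alone. Sleijpen and van den Eshof \cite{SE} studied a priori bounds and the choice of a real target for the harmonic method. Our aim is the same as theirs, for general matrices and complex targets, and we claim no novelty for real symmetric matrices with real targets.

For general matrices, separation assumptions are still in use; see the analysis of sketched harmonic extraction in \cite{GPS}. They have been avoided by changing the method. Refined Ritz vectors do so \cite{JS,Jia}, and Shao \cite{Shao} recently proved $O(\eps)$ errors, with high probability, when the test space is replaced by a complex Gaussian one. Our results are deterministic and concern the unmodified method \eqref{harm}.

Our tools are standard. Elimination reduces the problem to one scalar equation, to which Rouch\'e's theorem applies. The number $c(\tau)$ is the total cosine, or total antieigenvalue, of $L$ in the sense of Gustafson \cite{GR}.

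\section{A sharp bound on harmonic Ritz vectors and values}

We first introduce coordinates in which $(A-\tau I)^{-1}$ does not appear. Let $[x,X]$ be unitary and write
\[
[x,X]^*A[x,X]=\begin{bmatrix}\lambda&w^*\\0&A_2\end{bmatrix}.
\]
Since $\lambda$ is simple, $N=A_2-\lambda I$ is nonsingular. Put
\[
Y=N^{-1},\qquad \sigma=\sep(\lambda,A_2)=\|Y\|^{-1},\qquad \ell=Y^*w,\qquad \omega=\|\ell\|.
\]
The vector $x-X\ell$ is a left eigenvector, so $\sqrt{1+\omega^2}$ is the condition number of $\lambda$. If $A$ is normal, then $\omega=0$.

To describe $\K$, let $\M=\{h: XYh\in\K\}$, which has dimension $m-1$. Let $Z$ be an orthonormal basis of $\M$, and put $H=Z^*YZ$. Let $h_0$ be the shortest vector with $x+XYh_0\in\K$, so that $h_0\perp\M$, and put $r=\|h_0\|$. The number $t=\tan\angle(x,\K)$ is the minimum of $\|Yz\|$ over $z\in h_0+\M$. Hence
\begin{equation}\label{rt}
\sigma t\le r\le\|N\|\,t .
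\end{equation}

The target enters through
\begin{equation}\label{param}
\begin{gathered}
\mu=\lambda-\tau,\qquad T=I+\mu Y=(A_2-\tau I)Y,\qquad q=1+|\mu|/\sigma,\\
d=\sigma_{\min}(I+\mu H),\qquad \beta=d/q,\qquad \rho=|\mu|/q .
\end{gathered}
\end{equation}
Note that $I+\mu H=Z^*TZ$ and $d\le\|T\|\le q$. Thus $\beta\le\min(1,d)$, and also $\rho\le\min(|\mu|,\sigma)$. If $d>0$, there is a unique $z_0\in h_0+\M$ with $Z^*T^*z_0=0$, namely
\begin{equation}\label{z0}
z_0=h_0-\bar\mu Z(I+\bar\mu H^*)^{-1}Z^*Y^*h_0,\qquad
\|z_0\|\le r\sqrt{1+\frac{|\mu|^2}{\sigma^2d^2}}\le\frac{\sqrt2\,r}{\beta}.
\end{equation}

Every $v\in\K$ has a unique representation $v=\alpha x+XYz$ with $z\in\alpha h_0+\M$. If $\alpha=1$, then $\tan\angle(x,v)=\|Yz\|$. For $\theta=\lambda+\eta$ we have
\begin{equation}\label{psi}
(A-\theta I)v=\psi x+X(I-\eta Y)z,\qquad \psi=\ell^*z-\alpha\eta .
\end{equation}
Put $b=\mu+\ell^*h_0$. Taking $\theta=\tau$ shows that $(A-\tau I)\K$ is spanned by $bx+XTh_0$ and the vectors $(\ell^*h)x+XTh$ with $h\in\M$. Therefore $(\theta,v)$, with $v\ne0$, is a harmonic Ritz pair if and only if
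\begin{align}
\bar b\,\psi+h_0^*T^*(I-\eta Y)z&=0,\label{e1}\\
Z^*\ell\,\psi+Z^*T^*(I-\eta Y)z&=0.\label{e2}
\end{align}
The following theorem locates the wanted pair and gives the leading term of the error of its vector.

\begin{theorem}\label{local}
Suppose that $d>0$ and
\begin{equation}\label{xi}
\xi:=\frac{\omega r+r^2/\sigma}{\beta^2\rho}\le\frac1{16}.
\end{equation}
Then, up to scaling of the vector, exactly one harmonic Ritz pair $(\lt,\xt)$ has $|\lt-\lambda|\le\beta\sigma/2$. It satisfies
\begin{gather}
\tan\angle(x,\xt)\le\frac{4r}{\beta\sigma},\qquad
|\lt-\lambda|\le\frac{4r}{\beta}\Big(\omega+\frac{2r}{\rho}\Big),\label{b1}\\
\big|\tan\angle(x,\xt)-\|Yz_0\|\big|\le\frac{40\,\xi r}{\beta\sigma}.\label{b2}
\end{gather}
\end{theorem}

\begin{proof}
Fix $\alpha$ and $\eta$ with $|\eta|\le\beta\sigma/2$. Disregard for now the formula for $\psi$ in \eqref{psi}, and view \eqref{e1}--\eqref{e2} as $m$ linear equations for the unknowns $\psi\in\mathbb{C}$ and $z-\alpha h_0\in\M$. Consider any solution.

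By \eqref{xi}, $\omega r\le\xi\beta^2\rho\le|\mu|/16$, so $|b|\ge15|\mu|/16$. Also $\|I-\eta Y\|\le3/2$. Thus \eqref{e1} gives
\begin{equation}\label{psib}
|\psi|\le\frac{3qr\|z\|}{2|b|}\le\frac{2r}{\rho}\|z\|.
\end{equation}
The vector $z-\alpha z_0$ lies in $\M$, and \eqref{e2} can be written as
\[
(I+\mu H)^*Z^*(z-\alpha z_0)=-Z^*\ell\,\psi+\eta Z^*T^*Yz .
\]
Using \eqref{psib} and $\omega r/(d\rho)\le\xi\beta^2/d\le\xi$, we obtain
\begin{equation}\label{key}
\|z-\alpha z_0\|\le\frac{\omega|\psi|+|\eta|q\|z\|/\sigma}{d}
\le\Big(2\xi+\frac{|\eta|}{\beta\sigma}\Big)\|z\|\le\frac58\|z\|.
\end{equation}

For $\alpha=0$ this forces $z=0$, and then $\psi=0$. Hence no harmonic Ritz vector orthogonal to $x$ has its value in the disc under consideration, and the linear system is nonsingular on the whole closed disc. For $\alpha=1$ its solution $(\psi(\eta),z(\eta))$ is therefore a rational function of $\eta$ without poles there. By \eqref{key} and \eqref{z0},
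\begin{equation}\label{zb}
\|z(\eta)\|\le\tfrac83\|z_0\|\le3.8\,r/\beta .
\end{equation}

Now impose the formula for $\psi$. The harmonic Ritz pairs with value in the disc correspond exactly to the solutions of
\[
\eta=\Phi(\eta):=\ell^*z(\eta)-\psi(\eta).
\]
Since $\rho\le\sigma$, we have $\omega r+2r^2/\rho\le2\sigma\beta^2\xi$. So \eqref{psib} and \eqref{zb} give, on the closed disc,
\begin{equation}\label{Phi}
|\Phi(\eta)|\le\frac{3.8\,r}{\beta}\Big(\omega+\frac{2r}{\rho}\Big)\le7.6\,\xi\beta\sigma<\frac{\beta\sigma}{2}.
\end{equation}
By Rouch\'e's theorem, $\eta-\Phi(\eta)$ has exactly one zero in the disc. The bounds \eqref{b1} follow from \eqref{zb} and \eqref{Phi}. At this zero $|\eta|\le8\xi\beta\sigma$, so \eqref{key} gives $\|z-z_0\|\le10\xi\|z\|\le40\xi r/\beta$. Multiplying by $\|Y\|=1/\sigma$ proves \eqref{b2}.
\end{proof}

\begin{rem}\label{near}
If $|\mu|\le\sigma/2$, then $d\ge1/2$, $\beta\ge1/3$ and $\rho\ge2|\mu|/3$ for every subspace. Hence
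\begin{equation}\label{window}
216\Big(\omega r+\frac{r^2}{\sigma}\Big)\le|\lambda-\tau|\le\frac\sigma2
\quad\Longrightarrow\quad
\tan\angle(x,\xt)\le12\,\kappa(N)\tan\angle(x,\K).
\end{equation}
The factor $12\kappa(N)$ depends on neither $\tau$ nor $\K$. For a fixed normal matrix, \eqref{window} gives an error $O(\eps)$ down to distances $|\lambda-\tau|$ of order $\eps^2$. The bound \eqref{wubound} is no longer small at distances of order $\eps$.
\end{rem}

For lower bounds we must control all harmonic Ritz vectors close to $x$, whatever the size of $d$.

\begin{lemma}\label{aux}
There is a constant $C_1$, depending only on $A$, $\lambda$ and $\tau$, with the following property. If $(\lambda+\eta,\,x+XYz)$ is a harmonic Ritz pair and $\|z\|\le1/C_1$, then
\[
|\eta|\le C_1(\omega+r)\|z\|,\qquad |\psi|\le C_1r\|z\|.
\]
\end{lemma}

\begin{proof}
Substituting $\psi=\ell^*z-\eta$ into \eqref{e1} gives
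\[
\eta\,(\bar b+h_0^*T^*Yz)=\bar b\,\ell^*z+h_0^*T^*z .
\]
We have $r\le\|z\|$. So if $\|z\|$ is small enough, both $b$ and the factor in parentheses have modulus between $|\mu|/2$ and $2|\mu|$. This proves the first estimate. In particular $\eta$ is bounded, and the second estimate follows from \eqref{e1}.
\end{proof}

We can now prove the main result, which contains \eqref{exact}.

\begin{theorem}\label{main}
Let $\tau\notin\Lambda(A)$, and define $c=c(\tau)$ by \eqref{cdef}. Then $c>0$ if and only if
\begin{equation}\label{safe}
\frac1{\tau-\lambda}\notin W\big((A_2-\lambda I)^{-1}\big).
\end{equation}
Moreover, there is a constant $C$, depending only on $A$, $\lambda$ and $\tau$, for which the following hold.
\begin{enumerate}
\item[(a)] If $c>0$, then for every subspace with $\eps\le1/C$, the harmonic Ritz pair whose value is closest to $\lambda$ satisfies
\[
\tan\angle(x,\xt)\le\Big(\frac1c+C\eps\Big)\tan\angle(x,\K),\qquad
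|\lt-\lambda|\le C(\omega\eps+\eps^2).
\]
\item[(b)] If $c>0$, there are two-dimensional subspaces with $\eps\to0$ along which
\[
\min_{\xt}\frac{\tan\angle(x,\xt)}{\tan\angle(x,\K)}\longrightarrow\frac1c .
\]
\item[(c)] If $c=0$, there are two-dimensional subspaces with $\eps\to0$ on which every harmonic Ritz vector satisfies
\[
\tan^2\angle(x,\xt)\ge\frac{\eps}{C(\omega+\eps)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For $z=Nk$ we have $k^*Lk=z^*Tz$. Thus $c>0$ if and only if $0\notin W(T)=1+\mu W(Y)$, which is \eqref{safe}.

(a) For every subspace,
\begin{equation}\label{d0}
d=\sigma_{\min}(Z^*TZ)\ge d_0:=\dist(0,W(T))>0 .
\end{equation}
By \eqref{rt}, $r=O(\eps)$ and $\xi=O(\eps)$ uniformly in $\K$, so Theorem~\ref{local} applies for small $\eps$. It gives the bound on $\lt$. In view of \eqref{b2}, it remains to prove that $f=Yz_0$ satisfies $\|f\|\le t/c$.

Let $e$ be the shortest vector with $x+Xe\in\K$. Then $\|e\|=t$, $e\perp Y\M$, and $f=e+k$ for some $k\in Y\M$. Since $Nk\in\M$, the definition of $z_0$ gives
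\begin{equation}\label{orth}
0=(TNk)^*z_0=\big((A_2-\tau I)k\big)^*Nf=(Lk)^*f .
\end{equation}
If $k=0$, then $\|f\|=t\le t/c$. Otherwise let $\varphi=\angle(k,Lk)$, so that $\cos\varphi\ge c$. By \eqref{orth} and $e\perp k$,
\[
\|k\|\,\|Lk\|\cos\varphi=|(Lk)^*k|=|(Lk)^*e|\le t\,\|Lk\|\sin\varphi .
\]
Hence $\|f\|^2=t^2+\|k\|^2\le t^2/\cos^2\varphi\le t^2/c^2$.

(b) Let $k_0$ be a unit minimizer in \eqref{cdef}, and let $\varphi=\angle(k_0,Lk_0)$. Choose a unit vector $p\perp k_0$ with $Lk_0\in\spn\{k_0,p\}$, and take $\K=\spn\{x+tXp,\,Xk_0\}$. Then $f=tp+\zeta k_0$ for some scalar $\zeta$, and $f\perp Lk_0$ as in \eqref{orth}. So $|\zeta|=t\tan\varphi$ and $\|f\|=t/c$. By \eqref{b2}, the ratio for the pair of Theorem~\ref{local} tends to $1/c$ as $t\to0$. Every other harmonic Ritz pair has $|\lt-\lambda|>d_0\sigma/(2q)$. By Lemma~\ref{aux}, the angle between its vector and $x$ is bounded away from zero.

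(c) Choose a unit vector $h$ with $h^*Th=0$. Since $\tau\notin\Lambda(A)$, we have $Th\ne0$. For small $r>0$ put
\[
h_0=r\,Th/\|Th\|,\qquad \K=\spn\{x+XYh_0,\ XYh\}.
\]
Then $\M=\spn\{h\}$ and $h_0\perp\M$, in agreement with our notation. The claim is clear for harmonic Ritz vectors orthogonal to $x$. So let $\xt=x+XYz$, and note that $\tan\angle(x,\xt)\ge\|z\|/\|N\|$. As $\eps/(\omega+\eps)\le1$, we may assume $\|z\|\le1/C_1$.

Since $Th\perp h$, we have $(Th)^*z=r\|Th\|$. Equation \eqref{e2}, Lemma~\ref{aux} and $r\le\|z\|$ now give
\[
r\|Th\|\le\omega|\psi|+|\eta|\,q\|z\|/\sigma\le C_1(1+q/\sigma)(\omega+r)\|z\|^2 .
\]
By \eqref{rt}, $r$ and $\eps$ are comparable, and the claim follows.
\end{proof}

For normal matrices $\omega=0$, and the lower bound in (c) does not tend to zero. For them, \eqref{safe} is necessary and sufficient for convergence of a harmonic Ritz vector along every family of subspaces with $\eps\to0$. The condition is easy to verify in several cases.

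\begin{cor}\label{cases}
Let $\tau\notin\Lambda(A)$. In each of the following cases \eqref{safe} holds, and the stated bound on $d$ is valid for every subspace.
\begin{enumerate}
\item[(a)] $A$ is arbitrary and $|\lambda-\tau|<\sigma$. Here $d\ge1-|\lambda-\tau|/\sigma$.
\item[(b)] $A$ is normal and no eigenvalue is closer to $\tau$ than $\lambda$. Here $d\ge1/2$.
\item[(c)] $A$ is Hermitian and $\tau$ is not real. Here $d\ge|\operatorname{Im}\tau|/|\lambda-\tau|$.
\end{enumerate}
In addition, $1/c(\tau)\to\frac12\big(\kappa(N)+\kappa(N)^{-1}\big)$ as $\tau\to\lambda$.
\end{cor}

\begin{proof}
We estimate $d_0$ in \eqref{d0}. Part (a) follows from $\|\mu Y\|=|\mu|/\sigma$. In case (b), $T$ is normal with eigenvalues $1/(1-a_j)$, where $a_j=\mu/(\lambda_j-\tau)$ and $\lambda_j\in\Lambda(A_2)$. Since $|a_j|\le1$, their real parts are at least $1/2$. In case (c), $W(T)$ lies on the line $1+\mu\mathbb{R}$, whose distance from zero is $|\operatorname{Im}\mu|/|\mu|$.

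Finally, $L\to N^*N$ as $\tau\to\lambda$. For a positive definite matrix with condition number $\kappa$, the minimum in \eqref{cdef} equals $2\sqrt\kappa/(1+\kappa)$ by the Kantorovich inequality \cite{GR,HJ}. Apply this with $\kappa=\kappa(N)^2$.
\end{proof}

The hypothesis on $\lambda$ in (b) is the standing assumption of \cite{Wu}. For normal matrices it therefore makes the separation hypothesis unnecessary. By (c), a single nonreal target serves all simple eigenvalues of a Hermitian matrix, interior ones included.

\begin{rem}\label{contains}
For a fixed $\tau\notin\Lambda(A)$, Theorem~\ref{local} also covers the sequences to which Theorem~\ref{wu} applies with uniform separation. More precisely, if $\eps\to0$ and $\sep(1/\mu,\widehat G)$ is bounded below, then $d$ is eventually bounded below.

Suppose not, and pass to a subsequence along which $d\to0$ and $\K$ converges. By \eqref{wubound}, $\angle(x,\xt)\to0$. In the limit, $\widehat U$ therefore spans $XT\M$, and $d=0$ gives a nonzero $h\in\M$ with $h\perp T\M$. But
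\[
X^*(I-\mu S^{-1})XTh=\big(I-\mu(A_2-\tau I)^{-1}\big)Th=h .
\]
Thus $\widehat U^*(I-\mu S^{-1})\widehat U=I-\mu\widehat G$ is singular in the limit, a contradiction.
\end{rem}

\begin{example}
The test problem of \cite{Wu} is
\[
A=\begin{bmatrix}2&2&3\\0&1&4\\0&6&6\end{bmatrix},\qquad
\lambda=2,\qquad \K=\spn\{e_1+te_3,\ e_2\},\qquad t=10^{-6}.
\]
Here $\sigma\approx3.787$, $\omega\approx0.531$, $H=-1/37$ and $r=28t/\sqrt{37}$. For $\tau=1$ we find $Yz_0=(-2t/3,\,t)^T$ and $\xi\approx5.2\times10^{-6}$, and \eqref{b2} gives
\[
1.2015\times10^{-6}\le\tan\angle(x,\xt)\le1.2022\times10^{-6}.
\]
The value of \eqref{wubound} reported in \cite{Wu} is $1.08\times10^{-5}$. For $\tau=2-10^{-4}$ we have $\xi<0.025$, and \eqref{b1} bounds the error by $4.9\times10^{-6}$, while \eqref{wubound} exceeds $0.08$.
\end{example}

The next example shows that the lower bound on $|\lambda-\tau|$ in \eqref{window} has the right order, and that both of its terms are needed.

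\begin{example}\label{thr}
Fix $a\ge0$, let $t>0$ be small, and take
\[
A=\begin{bmatrix}0&0&-a\\0&1&1\\0&0&-1\end{bmatrix},\qquad
\lambda=0,\qquad \K=\spn\{e_1+te_3,\ e_2\}.
\]
Then $\omega=a$, $r=t$, $H=1$ and $\sigma=(\sqrt5-1)/2$. With $D=1+at+2t^2$, choose $\tau=-\mu$, where
\[
\mu=at+\frac{2t^2(1-at)}{D},\qquad\text{so that}\qquad 1-\mu=\frac{1-a^2t^2}{D}.
\]
The test space is spanned by $e_2$ and $(\mu-at,\,0,\,(\mu-1)t)^T$. Hence $(\theta,\,e_1+ye_2+te_3)$ is a harmonic Ritz pair if and only if
\[
t+(1-\theta)y=0,\qquad (1-\mu)t^2(1+\theta)-(\mu-at)(at+\theta)=0 .
\]
The second equation reduces to $t^2(1-at)^2(1-\theta)/D=0$. So $\theta=1$, which contradicts the first. The only harmonic Ritz vector is thus $e_2$, and it is orthogonal to $x=e_1$.

As $t\to0$ we have $\beta\to1$. If $a>0$, then $\mu\sim\omega r$ and $\xi\to1$. If $a=0$, then $\mu\sim2r^2$ and $\xi\to1/(2\sigma)<1$. In particular, $1/16$ in \eqref{xi} cannot be replaced by $1$.
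\end{example}

Theorem~\ref{local} needs $\eps$ to be small, whereas \eqref{wubound} does not. We close the section by lowering \eqref{wubound} for all $\eps$. The argument combines Stewart's proof with a form of Wielandt's inequality \cite{HJ}.

\begin{prop}
Under the assumptions of Theorem~\ref{wu}, with $\kappa=\kappa(S)$,
\[
\sin\angle(x,\xt)\le\Big(\frac{\kappa+\kappa^{-1}}2\sqrt{1+g^2}+\frac{\kappa-\kappa^{-1}}2\,g\Big)\eps .
\]
This is strictly smaller than \eqref{wubound} whenever $\kappa>1$.
\end{prop}

\begin{proof}
The matrix
\[
E=(I-P)+\widehat U(\mu^{-1}I-\widehat G)^{-1}\widehat U^*S^{-1}(I-P)
\]
is a projector with kernel $S\K$. Its two terms have orthogonal ranges, so $\|E\|\le\sqrt{1+g^2}$. Write $x=\alpha S\xt+\widehat Uy+(I-P)x$. Condition \eqref{harm} gives $\lt\ne\tau$ and then $\widehat U^*\xt=0$. Applying $\widehat U^*(S^{-1}-\mu^{-1}I)$ to $x$ therefore shows that
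\[
y=(\mu^{-1}I-\widehat G)^{-1}\widehat U^*S^{-1}(I-P)x,
\]
that is, $Ex=x-\alpha S\xt$. The projector $E'=S^{-1}ES$ has kernel $\K$, and $E'x=x-\alpha\mu\xt$. Thus $\sin\angle(x,\xt)\le\|E'(I-P_\K)x\|\le\|E'\|\eps$.

Any projector $F\ne0,I$ is unitarily similar to $\left[\begin{smallmatrix}I&G\\0&0\end{smallmatrix}\right]$. The singular value decomposition of $G$ shows that $\|F\|=\cosh s$ and $\|2F-I\|=e^s$, where $\sinh s=\|G\|$. Since $\|2E'-I\|\le\kappa\|2E-I\|$, we get $\|E'\|\le\cosh(\ln\kappa+\operatorname{arsinh}g)$. This is the stated factor.
\end{proof}

\section{On the convergence for the remaining targets}\label{rest}

If \eqref{safe} fails, some subspaces are bad for the target $\tau$. We now show that a given subspace is bad for only a few targets. Let $\nu_1,\dots,\nu_{m-1}$ be the eigenvalues of $H$, and define
\[
\Sigma(\K)=\{\lambda\}\cup\{\lambda+1/\nu_j:\ \nu_j\ne0\}.
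\]
This set has at most $m$ points. Those other than $\lambda$ are the harmonic Ritz values of $A_2$ on $Y\M$ for the target $\lambda$. We measure the error of the value and the vector together by
\[
\err(\K,\tau)=\inf\big\{\tan\angle(x,\xt)+|\lt-\lambda|:\ (\lt,\xt)\text{ satisfies \eqref{harm}}\big\}.
\]

\begin{theorem}\label{discs}
For each $R>0$ there is a constant $C$, depending only on $A$, $\lambda$, $m$ and $R$, with the following property. Let $\dim\K=m$, $0<\delta\le1$ and $\eps\le\delta^{2m-2}/C$. Then every target with $|\tau-\lambda|\le R$ and $\dist(\tau,\Sigma(\K))\ge\delta$ satisfies
\[
\err(\K,\tau)\le C\,\eps/\delta^{m-1}.
\]
\end{theorem}

\begin{proof}
If $\nu_j\ne0$, put $\tau_j=\lambda+1/\nu_j$. Then
\[
|1+\mu\nu_j|=\frac{|\tau_j-\tau|}{|\tau_j-\lambda|}
\ge\frac{|\tau_j-\tau|}{|\tau_j-\tau|+R}\ge\frac{\delta}{1+R},
\]
and the final bound is trivial if $\nu_j=0$. The singular values of $I+\mu H$ are at most $q$, so $|\det(I+\mu H)|\le dq^{m-2}$. Hence
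\begin{equation}\label{betab}
\beta\ge\frac{|\det(I+\mu H)|}{q^{m-1}}\ge\Big(\frac{\delta}{(1+R)(1+R/\sigma)}\Big)^{m-1}.
\end{equation}
If $|\mu|\le\sigma/2$, then $\beta\ge1/3$ and $\rho\ge2\delta/3$ by Remark~\ref{near}. Otherwise $\rho\ge\sigma/3$. Since $2m-2\ge1$, in both cases $\beta^2\rho\ge\delta^{2m-2}/C'$, where $C'$ depends only on $\sigma$, $m$ and $R$. By \eqref{rt}, for $C$ large enough \eqref{xi} holds and $r/\rho\le1$. The result follows from \eqref{b1} and \eqref{betab}.
\end{proof}

\begin{cor}\label{seq}
Fix the dimension $m$.
\begin{enumerate}
\item[(a)] Given $m$ distinct targets different from $\lambda$, there is a constant $C$ such that every $m$-dimensional subspace with $\eps\le1/C$ satisfies $\err(\K,\tau)\le C\eps$ for at least one of these targets.
\item[(b)] Let $\K_1,\K_2,\dots$ be $m$-dimensional subspaces with $\sum_i\eps_i^s<\infty$ for all $s>0$, where $\eps_i=\sin\angle(x,\K_i)$. This holds, for instance, if $\eps_i$ decays geometrically. Then for all $\tau$ outside a set of Hausdorff dimension zero,
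\[
\err(\K_i,\tau)=O(\eps_i^{1-s})\qquad\text{for every }s>0 .
\]
\end{enumerate}
\end{cor}

\begin{proof}
(a) Choose $\delta\le1$ so that the open discs of radius $\delta$ about the targets are disjoint and omit $\lambda$. The set $\Sigma(\K)\setminus\{\lambda\}$ has at most $m-1$ points, so it misses one of these discs. Apply Theorem~\ref{discs} to the centre of that disc.

(b) Fix $0<s<1/2$ and put $\delta_i=\eps_i^{s/(m-1)}$. Let $\mathcal{E}_s$ be the set of $\tau$ with $\dist(\tau,\Sigma(\K_i))<\delta_i$ for infinitely many $i$. For every $i_0$ it is covered by at most $m$ discs of radius $\delta_i$ for each $i\ge i_0$. Every positive power of $\delta_i$ is summable, so $\mathcal{E}_s$ has Hausdorff dimension zero.

Let $\tau\notin\mathcal{E}_s$. Since $\eps_i/\delta_i^{2m-2}=\eps_i^{1-2s}\to0$, Theorem~\ref{discs} applies for large $i$ and gives $\err(\K_i,\tau)=O(\eps_i^{1-s})$. The union of $\mathcal{E}_{1/j}$ over $j\ge3$ is the required exceptional set.
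\end{proof}

The exponent $m-1$ in the conclusion of Theorem~\ref{discs} cannot be lowered, even for normal matrices.

\begin{example}\label{expo}
Let $J$ be the $m\times m$ cyclic shift, with $Je_i=e_{i+1}$ and $Je_m=e_1$. Put $Y=2I+J^*$, $A=\operatorname{diag}(0,Y^{-1})$ and $\lambda=0$. Then $A$ is normal, $\sigma=1/3$ and $\sigma_{\min}(Y)\ge1$. Choose $\K$ so that $h_0=re_1$ and $\M=\spn\{e_2,\dots,e_m\}$. All eigenvalues of $H$ equal $2$, so $\Sigma(\K)=\{0,1/2\}$.

Fix $\tau\notin\{0,1/2\}$. The entries of $z_0$ satisfy $(1+2\bar\mu)(z_0)_i+\bar\mu(z_0)_{i-1}=0$ for $2\le i\le m$. Hence $\|Yz_0\|\ge|(z_0)_m|=r|\tau/(1-2\tau)|^{m-1}$. By \eqref{rt}, \eqref{b2} and Lemma~\ref{aux},
\[
\liminf_{r\to0}\frac{\err(\K,\tau)}{\eps}\ge\frac13\Big|\frac{\tau}{1-2\tau}\Big|^{m-1}.
\]
For $\tau$ near $1/2$ this has order $\delta^{-(m-1)}$, where $\delta=|\tau-1/2|$.
\end{example}

\section{Conclusion}

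For a simple eigenpair, the theory in \cite{Wu} derives convergence of a harmonic Ritz vector from three conditions:
\begin{enumerate}
\item[(i)] $\angle(x,\K)\to0$;
\item[(ii)] uniform separation in the projected problem;
\item[(iii)] $\kappa(A-\tau I)\sin\angle(x,\K)\ll1$.
\end{enumerate}
For a fixed target outside the spectrum, we have replaced (ii) by \eqref{safe}, which involves only $A$, $\lambda$ and $\tau$. It is necessary and sufficient for linear convergence on all subspaces, and $1/c(\tau)$ is the best asymptotic constant for the vector. For targets near $\lambda$, (ii) is not needed and (iii) is replaced by \eqref{window}, whose lower bound on $|\lambda-\tau|$ is sharp up to a constant factor. For the other targets, Theorem~\ref{discs} gives a linear bound outside $m$ discs once $\eps$ is small enough.

These results show that a good harmonic Ritz pair exists; they do not give a rule for selecting it. The exceptional targets in Section~\ref{rest} depend on the subspaces. Corollary~\ref{seq}(b) therefore concerns extraction from a given sequence of subspaces, and not an iteration in which the subspaces themselves depend on $\tau$.

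\end{document}
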